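# General Bindings in Nominal Isabelle: Lower Bounds for Junk-Free Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal Isabelle supports term-constructors that bind many variables at once. Urban and Kaliszyk suggested that its list-mode specifications and those of Pottier's Cαml can be translated into each other. We show that both directions fail, for translations that use no well-formedness predicate, preserve free variables and treat subterms as opaque, over one sort of atoms. In this sense, Nominal Isabelle cannot express annotated mutual fixpoints, even with further binding modes and binding functions, and Cαml cannot express a term-constructor with two binding clauses. Each example starts an infinite strict hierarchy. Neither language can express two telescopes with a common body. For let-like constructs with a fixed number of bodies and unscoped annotations, we characterise exactly what each language can express. In general it is undecidable whether general binders can be translated into single binders, and when they can, the size of the result has no computable bound.

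## 1. Introduction

The specification language of Nominal Isabelle [17], which we call Nominal2, allows a term-constructor such as

$$\mathtt{let}\ a_1=t_1\ \mathtt{and}\ \dots\ \mathtt{and}\ a_n=t_n\ \mathtt{in}\ s$$

to be declared just as it stands. With single binders one keeps the list of the $t_i$ apart from an iterated abstraction. A predicate must then exclude the *junk* terms in which the two lengths disagree [4, 14]. In this paper we ask where Nominal2 itself starts to need such predicates.

Urban and Kaliszyk leave three questions of this kind [17, Sections 8 and 9]. They suggest, without proof, that their list-mode specifications and those of Cαml [14] are inter-translatable. They suspect that telescopes are hard to represent. They also ask what could be gained from richer binding functions and further binding modes.

Three examples will guide us. The first has the shape of the mutual fixpoints in the kernel of Coq:

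$$\mathtt{fix}\ f_1:A_1:=t_1\ \mathtt{and}\ \dots\ \mathtt{and}\ f_n:A_n:=t_n. \tag{1.1}$$

All the $f_i$ are bound in all the $t_j$, but in none of the $A_j$. This is a single abstraction in Cαml. We show that it has no counterpart in Nominal2.

In the second example, $p$ and $q$ are lists of assignments whose right-hand sides lie outside every scope:

$$\mathit{Two}\ p\ q\ t\ s\qquad \textbf{binds}\ bn(p)\ \textbf{in}\ t,\quad \textbf{binds}\ bn(p)\ bn(q)\ \textbf{in}\ s. \tag{1.2}$$

This is a list-mode specification in Nominal2. We show that it has no counterpart in Cαml.

The third example consists of two independent telescopes with a common body:

$$(a_1{:}A_1)\dots(a_m{:}A_m)\ ;\ (b_1{:}B_1)\dots(b_n{:}B_n)\ \vdash\ t. \tag{1.3}$$

Each name is bound in the later entries of its own telescope and in $t$. If telescopes could serve as binders in Nominal2, one binding clause would define (1.3). We show that it has no counterpart in either language.

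Such statements need a notion of counterpart, since all these types are countable and hence in bijection. We treat the subterms as opaque, that is, as elements of type parameters. We then ask for maps in both directions that preserve two things: the free atoms of a term, and how many subterms it has of each kind and with each number of free atoms. The maps need not be injective, compositional or computable. Every parametric isomorphism provides such maps (Lemma 3.2). Our impossibility results therefore cover every junk-free encoding that does not look inside the subterms.

**Contributions:** All results concern this notion of translation and one sort of atoms.

- We define the number of *channels* of a construct, which counts the scopes that a context can hand to a subterm. Nominal2 has one channel, whatever its binding functions and modes, and Cαml has at most two. For every $k\ge1$ there is a construct that needs exactly $k+1$ (Theorem 4.2).
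- We define the *width* of a construct, which counts the scopes opened at once, and compute it for a family of term-constructors with shared binders (Theorem 5.4). Hence $w+1$ binding clauses per term-constructor are stronger than $w$. Example (1.3) has infinite width (Theorem 5.6).
- For *flat* constructs, which have a fixed number of bodies and unscoped annotations, we characterise the power of single binders, of Cαml, and of Nominal2 with $w$ clauses (Theorem 6.2).
- It is undecidable whether a list-mode specification can be translated into Cαml, or into single binders. When the latter is possible, the cost has no computable bound (Theorems 7.2 and 7.3).

## 2. A Short Review of Nominal2 and Cαml

A Nominal2 specification declares finitely many non-empty, mutually recursive types. An argument of a term-constructor can have a declared type, a type parameter or a type without atoms. It can also be an atom, or a list or finite set of atoms. A term-constructor may carry binding clauses

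$$\textbf{binds}\ b_1\dots b_p\ \textbf{in}\ d_1\dots d_q,$$

each in one of the modes list, set and set+. The *bodies* $d_j$ are arguments. A binder $b_i$ is *shallow* if it is an argument consisting of atoms. It is *deep* if it has the form $bn(l)$, where the binding function $bn$ collects atoms from the argument $l$ by structural recursion. A deep binder is *recursive* if $l$ is among the bodies of the clause. We use three of the restrictions imposed in [17, Section 4]:

- **(R1)** An argument is a body of at most one clause.
- **(R2)** A deep binder has only one binding function.
- **(R3)** A binding function does not use an argument that occurs in a clause of the term-constructor it is traversing.

The free atoms of a clause are those of its bodies minus the atoms of its binders, together with the remaining free atoms of its non-recursive deep binders. The mode affects alpha-equivalence, but not the free atoms. We call a specification *single-binder* if each clause has just one binder, which is an atom.

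Two conventions settle corner cases. First, an argument may be a body of one clause and a non-recursive deep binder of another. Its subterms then contribute their free atoms through the second clause, so we regard it as outside the scope of the first. Second, clauses that occur inside a deep binder keep their effect. The equations for $fa\_bn$ in [17] do not say so, but this is needed for them to respect alpha-equivalence.

We put specifications into a normal form. For each term-constructor with clauses, we move the clauses and the arguments they mention into a new type with one term-constructor, called a *block*. By (R3), binding functions never enter a block.

Cαml [14] has mutually recursive expression types and pattern types, built with sums and products. An atom in a pattern is a binding occurrence. A pattern may contain expressions, each marked *inner* or *outer*. The abstraction $\langle p\rangle$ is an expression that binds the atoms of $p$ in the inner expressions of $p$. A type parameter is an expression type left unspecified.

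We call the type parameters *labels*. A *skeleton* is a raw term with a labelled hole at each argument of parameter type. In both languages the binding occurrences of a skeleton fall into *groups*. There is one group for each binder of a block, and one for each abstraction. The block or abstraction is the *owner* of the group. The nodes below the owner that are visited when the group's atoms are collected form its *pattern*. The following facts are immediate.

**Proposition 2.1.** *In a skeleton of either language:*

*(i) Patterns of different groups are disjoint and contain no owner. The path from an owner to an atom of one of its groups runs through that group's pattern.*

*(ii) All atoms of a group have the same holes in their scope, and these holes lie below the owner.*

*(iii) If an owner $o$ lies strictly below the owner of a group $g$, then the scope of $g$ contains all or none of the holes below $o$.*

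Write $S_h$ for the set of atoms whose scope contains the hole $h$, and $U(\sigma)$ for the free atoms of the skeleton $\sigma$ itself. Filling each hole $h$ with $t_h$ gives a term whose free atoms are

$$U(\sigma)\ \cup\ \bigcup_h\,(\mathit{supp}\ t_h-S_h). \tag{2.1}$$

## 3. Translations and Spectra

Formula (2.1) makes sense beyond the two languages. A *construct* is any set of skeletons, closed under permutations, each with finitely many labelled holes and equivariantly assigned finite sets $U(\sigma)$ and $S_h$. Every type of Nominal2 or Cαml is a construct, and so is (1.3).

We test constructs by filling their holes with *probes* $u(a_1,\dots,a_d)$, where $u$ is the label and the $a_i$ are distinct atoms. A probe stands for an unknown subterm with $d$ free atoms. The *content* of a term is the commutative monomial with one factor $u_d$ for each such probe. Content and free atoms are invariant under alpha-equivalence.

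**Definition 3.1 (Inter-Translatability).** Two constructs are *inter-translatable* if there are maps in both directions, between their terms filled with probes, that preserve content and free atoms.

This is weaker than what is usually asked of an encoding. Write $T(X)$ for the alpha-equated terms of $T$ when its labels are instantiated by a family $X$ of nominal sets. An equivariant, support-preserving map $X\to Y$ induces a map $T(X)\to T(Y)$.

**Lemma 3.2.** *Suppose there are bijections $\eta:T(X)\to T'(X)$, one for each $X$, that preserve free atoms and commute with the induced maps. Then $T$ and $T'$ are inter-translatable.*

*Proof.* Let $X$ be the probes, and let $X'=X\times\mathbb N$ be the probes with tags. For a term $t$ over $X'$, let $O(t)$ be the set of orbits of its probes. An orbit $o$ is missing from $O(t)$ exactly when $t$ comes from a term over $X'-o$. Hence $O(\eta t)=O(t)$.

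Write $|t|$ for the number of probes in $t$. Every term $t$ over $X$ arises by erasing the tags from a term $\hat t$ with distinct tags. So

$$|t|=|O(\hat t)|=|O(\eta\hat t)|\le|\eta\hat t|=|\eta t|.$$

The same argument for $\eta^{-1}$ gives equality. Thus $\eta\hat t$ has exactly one probe in each orbit of $O(\hat t)$, and $\eta t$ has the content of $t$. ∎

**Definition 3.3 (Spectrum).** A construct is *pure* if $U(\sigma)=\varnothing$ for all its skeletons. The *profile* of a skeleton is the monomial with a factor $u_{|S_h|}$ for each hole $h$, where $u$ is the label of $h$. We write $\mu\le\nu$ if $\mu$ arises from $\nu$ by lowering subscripts. The *spectrum* $\mathrm{Sp}(T)$ is the set of monomials below some profile of $T$.

For example, the parallel $\mathtt{let}$ with right-hand sides $x$ and body $u$ is pure. Its spectrum is $\{x_0^{\,n}u_d\mid d\le n\}$. In Nominal2 and Cαml, giving distinct names to all atom occurrences can only raise a profile. To compute a spectrum it therefore suffices to consider such *generic* skeletons.

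**Lemma 3.4.** *Let $T$ be pure. Then $T'$ is inter-translatable with $T$ if and only if $T'$ is pure and $\mathrm{Sp}(T')=\mathrm{Sp}(T)$.*

*Proof.* A construct is pure exactly when all its terms with only nullary probes are closed. So purity is preserved. The spectrum of a pure construct is the set of contents of its closed terms, so it is preserved too.

For the converse, we claim that a pure construct has a term with content $\prod_h u^h_{e_h}$ and free atoms $F$ exactly when

$$|F|\le\sum_h e_h\qquad\text{and}\qquad \prod_h u^h_{\max(0,\,e_h-|F|)}\ \text{ is in the spectrum.}$$

Both conditions are necessary by (2.1). If they hold, take a skeleton witnessing the second and permute its atoms away from $F$. Give the probe at $h$ exactly $\min(e_h,|F|)$ atoms from $F$, and the rest from $S_h$. By the first condition this can be done so that all of $F$ is used. Hence pure constructs with equal spectra realise the same pairs of content and free atoms. ∎

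## 4. Counting Channels

A binding clause binds atoms in whole arguments. The context of a subterm therefore treats all holes of that subterm alike. The following definition measures how far a language departs from this.

**Definition 4.1 (Channels).** A construct has $k$ *channels* if the following hold.

1. Its skeletons are all the terms of one sort over a first-order signature with finitely many sorts and bounded arities. Holes, atoms and other data count as constants.
2. To each subterm $s$ and hole $h$ of $s$ one can assign a set $S^s_h$, depending only on $s$ and $h$, with the following property. For every occurrence of $s$ in a skeleton there are sets $E_1,\dots,E_k$ such that each hole $h$ of $s$ satisfies $S_h=S^s_h\cup E_i$ for some $i$.

Every Nominal2 type has one channel. Take for $S^s_h$ the atoms bound by clauses inside $s$, and for $E_1$ those bound by clauses above $s$. This uses neither the modes nor (R1)–(R3). It remains true if a clause may bind any set of atoms computed from the skeletons of the arguments.

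Every Cαml type has two channels. Take for $S^s_h$ the atoms bound by abstractions inside $s$. If $s$ is part of a pattern, one set $E_i$ serves its inner expressions and another its outer ones.

For $k\ge1$, let $\mathit{Fix}_k$ be the following pure construct. A skeleton is a list of $n\ge0$ entries. Entry $i$ has binders $a_{i1},\dots,a_{ik}$ and one hole for each of the labels $y^0,\dots,y^k$. A hole labelled $y^j$ has $S_h=\{a_{il}\mid i\le n,\ l\le j\}$. Then $\mathit{Fix}_1$ is (1.1), and $\mathit{Fix}_k$ has $k+1$ channels, one for each label.

**Theorem 4.2.** *No construct with $k$ channels is inter-translatable with $\mathit{Fix}_k$.*

*Proof.* Suppose $T$ is such a construct. By Lemma 3.4, every skeleton of $T$ has the same number $n$ of holes of each label, and its $y^j$-holes satisfy $|S_h|\le jn$. For each $n$, some skeleton $\sigma_n$ attains equality at all holes.

Let $r\ge1$ bound the arities. For each sort that occurs in a skeleton, fix a context that completes terms of this sort to skeletons. Let $c\ge1$ bound the number of holes in each of these contexts, and take $n>k(r+1)c$.

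Let $s$ be a minimal subterm of $\sigma_n$ with more than $c$ holes labelled $y^0$. It has at most $rc$ of them. Putting $s$ into the context for its sort gives a skeleton with $m$ holes labelled $y^0$, where $c<m\le(r+1)c$. Every label occurs $m>c$ times in this skeleton, so every label occurs in $s$. Moreover $|S^s_h|\le km<n$ for all holes $h$ of $s$.

Now return to $\sigma_n$, and pick holes $h_0,\dots,h_k$ of $s$ labelled $y^0,\dots,y^k$. Two of them, say $h_i$ and $h_j$ with $i<j$, receive the same set $E$ from the context. Then

$$jn=|S_{h_j}|\le|S^s_{h_j}|+|E|<n+|S_{h_i}|=(i+1)n,$$

which is impossible. ∎

**Corollary 4.3.** *The Cαml type (1.1) is inter-translatable with no Nominal2 type. This remains true with arbitrary binding modes and binding functions, provided clauses bind in whole arguments and do not inspect what fills the holes.*

Adding Cαml's two markers to Nominal2 would make (1.1) expressible. Theorem 4.2 shows that any language with a fixed number of channels fails on a later member of the same family.

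## 5. Counting Scopes

For the other direction we use a model that is deliberately more liberal than both languages. It places no condition, not even computability, on the shapes of patterns.

**Definition 5.1 (Scope Grammars).** A *scope grammar* has finitely many nonterminals, one of them initial, and a possibly infinite set of rules

$$N\to(M_1,k_1)\dots(M_r,k_r).$$

Here $r\ge0$, each $M_i$ is a nonterminal or a label, and each *offset* $k_i$ is a natural number. Derivations are finite trees. Their *leaves* are the nodes that carry labels. A derivation is *complete* if it starts from the initial nonterminal.

The *depth* of a node is the sum of the offsets above it. The profile of a derivation has a factor $u_d$ for each $u$-leaf of depth $d$. The spectrum of the grammar is the set of monomials below the profiles of complete derivations.

The grammar has width at most $w$ if no rule has more than $w$ distinct positive offsets. The *width* of a pure construct is the least width of a grammar with the same spectrum, or $\infty$ if no finite width suffices.

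By Lemma 3.4, width is invariant under inter-translatability.

**Lemma 5.2.** *A pure Nominal2 type with at most $w$ clauses per term-constructor has width at most $w$. Pure Cαml types and pure single-binder types have width at most $1$.*

*Proof.* Cut the generic skeletons just above every owner. Each piece becomes a rule. Its left-hand side is the type of its root, and its right-hand side lists the holes and cut-off subterms. The offset of each of these is the number of atoms that the piece binds in it.

By Proposition 2.1 the offsets are well defined and determined by the piece alone. Pieces of matching types can be combined freely after renaming their atoms apart. The depth of a leaf is then $|S_h|$.

In Nominal2, a positive offset is the number of atoms bound by one of the clauses of the block. In Cαml it is the number of atoms in the pattern. With single binders it is $1$. ∎

From now on we discard nonterminals that occur in no complete derivation. For each remaining nonterminal we fix one derivation, and one context that completes its derivations. Let $c\ge1$ bound the number of leaves in each of these. The next lemma says that a large offset forces many children at the same node.

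**Lemma 5.3.** *Let $u$ be a label, and let $\ell(\delta)$ count the leaves of $\delta$ whose labels lie in some given set not containing $u$. Let $m(M)\le c$ be the least value of $\ell$ on derivations from $M$. Suppose every complete derivation $\delta$ has exactly one $u$-leaf, of depth at most $\ell(\delta)$.*

*Consider a node of a complete derivation, with rule $N\to(M_1,k_1)\dots(M_r,k_r)$. Suppose its $i$-th subderivation $\delta_i$ contains the $u$-leaf and $\ell(\delta_i)=0$. Then that leaf has depth at most $c$ within $\delta_i$, and*

$$m(M_1)+\dots+m(M_r)\ \ge\ k_i-c.$$

*Proof.* If any derivation $\delta$ contains a $u$-leaf, then its depth within $\delta$ is at most $\ell(\delta)+c$, because $\delta$ can be put into its fixed context. This gives the first claim.

For the second, replace each subderivation of the node by one with the same root that minimises $\ell$. Every derivation from $M_i$ contains a $u$-leaf, since otherwise some complete derivation would have none. The new derivation from $N$ thus has a $u$-leaf of depth at least $k_i$, and its value of $\ell$ is $\sum_j m(M_j)$. ∎

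We now generalise (1.2). Let $K_1,\dots,K_r$ be distinct non-empty sets with union $\{1,\dots,k\}$. The list-mode type $\mathit{Share}(K_1,\dots,K_r)$ has a term-constructor with arguments $p_1,\dots,p_k,t_1,\dots,t_r$. Each $p_i$ is a list of pairs of an atom and a hole labelled $x^i$. Each $t_j$ is a hole labelled $u^j$. Clause $j$ binds in $t_j$ the atoms of all $p_i$ with $i\in K_j$. This type is pure, and its spectrum consists of the monomials

$$\prod_i (x^i_0)^{n_i}\ \prod_j u^j_{d_j}\qquad\text{with}\qquad d_j\le L_j:=\sum_{i\in K_j}n_i. \tag{5.1}$$

**Theorem 5.4.** *Join $K_j$ and $K_{j'}$ by an edge when they intersect. The width of $\mathit{Share}(K_1,\dots,K_r)$ is the size of the largest connected component of this graph.*

*Proof.* Different components use different $p_i$. We can therefore use one term-constructor per component and take the product. Lemma 5.2 gives the upper bound.

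For the lower bound, take a grammar with spectrum (5.1). Put $n=3c+1$ and $n_i=2^in$. Choose a complete derivation with these $n_i$ and with $d_j=L_j$ for all $j$.

Fix $j$, and let $\ell$ count the $x^i$-leaves with $i\in K_j$. Let $v_j$ be the first node on the path to $u^j$ that gives this path a positive offset, say $o_j$. All $x$-leaves have depth $0$, so none lies below that offset. Lemma 5.3 therefore applies at $v_j$ and gives

$$L_j-c\le o_j\le L_j\qquad\text{and}\qquad \sum_l m(M_l)\ge L_j-2c,$$

where $M_l$ ranges over the children of $v_j$.

The whole derivation has $L_j$ leaves counted by $\ell$, and child $l$ holds at least $m(M_l)$ of them. So at most $2c$ of these leaves lie outside the subtree of $v_j$. Likewise, child $l$ holds at most $m(M_l)+2c\le3c$ of them.

Suppose $i\in K_j\cap K_{j'}$ and $v_j\ne v_{j'}$. By symmetry we may assume that $v_j$ is not below $v_{j'}$. The subtree of $v_{j'}$ is then either disjoint from that of $v_j$ or inside one child of $v_j$. So it has at most $3c$ leaves labelled $x^i$. But the previous paragraph, applied to $j'$, shows that it has at least $n_i-2c>4c$.

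Hence all $j$ in a component share the same node $v_j$. The $L_j$ are distinct multiples of $n>c$, so the offsets $o_j$ at this node are distinct. ∎

**Corollary 5.5.**

*(i) The list-mode type (1.2), which is $\mathit{Share}(\{1\},\{1,2\})$, is inter-translatable with no Cαml type.*

*(ii) For each $w\ge1$, some list-mode type with at most $w+1$ clauses per term-constructor is inter-translatable with no Nominal2 type that has at most $w$, in whatever modes.*

*(iii) A term-constructor with $k$ binders can have width $2^k-1$.*

*Proof.* Apply Theorem 5.4 and Lemma 5.2. For (ii) take $K_j=\{1,\dots,j\}$ for $j\le w+1$. For (iii) take all non-empty subsets of $\{1,\dots,k\}$. ∎

We turn to telescopes. One telescope followed by its body can be written with iterated single binders. Let $\mathit{Tele}$ be the pure construct (1.3), with labels $x$, $y$ and $z$ for the $A_i$, the $B_i$ and $t$. Its spectrum consists of the monomials below

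$$x_0x_1\cdots x_{m-1}\ \,y_0y_1\cdots y_{n-1}\ \,z_{m+n}\qquad(m,n\ge0). \tag{5.2}$$

**Theorem 5.6.** *$\mathit{Tele}$ has infinite width. In particular it is inter-translatable with no type of Nominal2 or Cαml.*

*Proof.* Suppose a grammar of width $w$ has this spectrum. In a complete derivation, the depth of an $x$-leaf is at most the number of strictly shallower $x$-leaves. Take any derivation $\delta$ with an $x$-leaf and put it into its fixed context. Only leaves of the context can be shallower than the shallowest $x$-leaf of $\delta$. So this leaf has depth at most $c$ within $\delta$. The same holds for $y$.

Take a complete derivation with profile (5.2), where $m=n\ge1$. Let $v$ be the last node of depth less than $n$ on the path to $z$. The next node on this path has no $x$- or $y$-leaf below it. Apply Lemma 5.3, with $\ell$ counting all $x$- and $y$-leaves. The offset at $v$ exceeds $n-c$, and so $\sum_l m(M_l)>n-2c$. Thus more than $n/c-2$ children of $v$ contain an $x$- or $y$-leaf.

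Each of these children has such a leaf within depth $c$ of its root. The children of $v$ have at most $w+1$ distinct offsets. These leaves therefore lie at no more than $(w+1)(c+1)$ different depths. By (5.2) there are at most two at each depth. Hence $n/c-2<2(w+1)(c+1)$, which fails for large $n$. ∎

The construct $\mathit{Tele}$ has one channel. It can be written with binding clauses once a binding function may return the atoms bound within a telescope, as in Ott [16]. So (R3) costs expressive power that no reformulation recovers.

## 6. Characterising the Flat Constructs

For constructs resembling $\mathtt{let}$ we can say exactly what is expressible. A non-empty pure construct is *flat* if its labels divide into *annotations* $x^1,\dots,x^k$ and *targets* $u^1,\dots,u^r$ such that:

- every skeleton has exactly one hole for each target, and
- $S_h=\varnothing$ for every annotation hole $h$.

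All $\mathit{Share}$ types are flat. By Lemma 3.4, flatness is invariant under inter-translatability.

We write a monomial of a flat construct as a vector $(v;d)\in\mathbb N^k\times\mathbb N^r$. Here $v$ counts the annotations and $d$ lists the subscripts of the targets. We write ${\downarrow}$ for closure under lowering $d$, and $1_I$ for the indicator vector of a set $I$ of targets. A *linear set* $b+P^*$ consists of $b$ plus all finite sums of *periods* from a finite set $P$.

**Definition 6.1 (Uniform Linear Sets).** A period $(v;d)$ is *linking* if $v\ne0$ and $d\ne0$. A linear set is *$w$-uniform* if the following hold.

1. Every linking period has the form $(v;\,m\cdot1_I)$.
2. In the intersection graph of these sets $I$, each connected component cuts its union into at most $w$ cells. Two targets are in the same cell if they belong to the same sets $I$.

So 0-uniform means that there are no linking periods. For 1-uniform sets, the sets $I$ are pairwise equal or disjoint. We call a spectrum $w$-uniform if it is ${\downarrow}$ of a finite union of $w$-uniform linear sets.

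**Theorem 6.2.** *Let $w\ge1$. A flat construct is inter-translatable with*

*(i) a single-binder type if and only if its spectrum is 0-uniform;*

*(ii) a Cαml type if and only if its spectrum is 1-uniform;*

*(iii) a Nominal2 type with at most $w$ clauses per term-constructor if and only if its spectrum is $w$-uniform. The list mode suffices.*

The proof uses Parikh's theorem [13] in the following form. Consider a regular tree grammar whose leaves carry vector weights. The weight of a tree is the sum of the weights of its leaves. A *pump* is a derivation with one unexpanded node, its foot, which carries the same nonterminal as its root.

**Proposition 6.3 (Parikh).** *The weights of the complete derivations form a finite union of sets $\mathrm{wt}(\tau)+P_\tau^*$. Here $\tau$ is a complete derivation, and $P_\tau$ is a finite set of weights of pumps whose root nonterminals occur in $\tau$.*

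To recall the argument, let there be $q$ nonterminals. A minimal subtree in which one nonterminal occurs $q+2$ times on a path has bounded height and contains $q+1$ disjoint pumps. One of these can be deleted without changing the set of nonterminals of the whole tree. Repeating this ends in a tree of bounded height. Conversely, a pump can be inserted wherever its nonterminal occurs.

*Proof of Theorem 6.2.* **Sufficiency.** Unions are given by sum types, so consider one linear set with base $(v;d)$. Let $W_j$ be the target $u^j$ wrapped in $d_j$ single binders. If some period $(0;d')$ has $d'_j>0$, let $W_j$ allow any number of further single binders.

For each set $I$, define a list type $p_I$. It has one kind of entry for each linking period $(v';m\cdot1_I)$, holding $m$ atoms and the annotation holes counted by $v'$. Its binding function returns all the atoms.

For each component, define a term-constructor whose arguments are its lists $p_I$ and the $W_j$ of its targets. Give it one clause per cell. This clause binds, in the $W_j$ of the cell, the atoms of all $p_I$ such that $I$ contains the cell.

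Finally take the product of these term-constructors, the remaining $W_j$, the annotation holes counted by $v$, and one list of annotations for each period $(v';0)$. The result is pure and has the required spectrum. In the 0-uniform case it is single-binder. In the 1-uniform case each component is one set $I$. Its term-constructor is then a Cαml abstraction, with the annotations outer and the $W_j$ inner.

**Necessity.** Take the generic skeletons of a flat type. Forget the names of atoms and the values of atom-free data, and write lists and sets of atoms as cons-lists. For a group $g$, let $I(g)$ be the set of targets in its scope.

At each node, record its type and the targets below it. At a node in the pattern of $g$, also record $I(g)$. Add the binding functions applied to the node (in Nominal2) or the targets under its inner markers (in Cαml). Correctness of these records is a condition on each node and its children. The decorated trees are therefore the derivations of a regular tree grammar whose nonterminals are the records.

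Give an $x^i$-hole the weight $(e_i;0)$, where $e_i$ is the $i$-th unit vector. Give an atom of a group $g$ the weight $(0;1_{I(g)})$, and everything else the weight zero. The weight of a tree is then its profile. We show that each linear set provided by Proposition 6.3 is uniform. No pump contains a target, since each target occurs exactly once. Call the path from the root of a pump to its foot, without the foot, the *spine*.

*Claim 1: a pump with linking weight has no owner on its spine.* Suppose it has one, and insert four consecutive copies of the pump. Take an atom of non-zero weight in the second copy, in a group $g$. By Proposition 2.1(i), the owner of $g$ is the nearest owner above this atom. It thus lies in the first or second copy.

The targets in $I(g)\ne\varnothing$ lie below this owner, and hence below all four copies. In particular they lie below an owner on the spine of the third copy. By Proposition 2.1(iii), all holes below that owner are in the scope of $g$. They include an annotation hole of the fourth copy. This contradicts flatness and proves the claim.

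The owner of an atom of non-zero weight lies above a target. For an atom in a linking pump, Claim 1 places this owner strictly above the pump. So all such atoms belong to the one group whose pattern contains the root of the pump. The weight of the pump is therefore $(v;m\cdot1_I)$, with $I$ recorded in its nonterminal. This is the first condition of Definition 6.1.

For each linking pump, choose a node of $\tau$ with its nonterminal. This node lies in the pattern of a group $g$ with $I(g)=I$. Inserting the pump there adds atoms to $g$, and adds an annotation hole below the owner of $g$.

*Claim 2: if two chosen groups satisfy $I(g)\cap I(g')\ne\varnothing$, they have the same owner.* Both owners lie above a common target. If they differ, we may assume that the owner of $g'$ is strictly below that of $g$. Insert both pumps. Now $g$ has an atom, and there is an annotation hole below the owner of $g'$. By Proposition 2.1(iii) this hole is in the scope of $g$. This again contradicts flatness.

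So all sets $I$ of a component come from groups with one owner. In Cαml an owner has only one group, which gives one cell. In Nominal2, let $J_1,\dots,J_w$ be the sets of targets lying in the bodies of the owner's clauses. These sets are disjoint by (R1), and each $I(g)$ is a union of some of them. This gives at most $w$ cells. With single binders a pattern is just an atom, where no pump can be inserted. There are then no linking periods. ∎

**Corollary 6.4.**

*(i) On flat constructs, Cαml has exactly the power of list-mode Nominal2 with one clause per term-constructor.*

*(ii) The parallel $\mathtt{let}$ is inter-translatable with no single-binder type.*

*(iii) Consider a list of triples $(a_i,b_i,e_i)$ with annotations $e_i$. Let the $a_i$ be bound in one target, and both the $a_i$ and the $b_i$ in another. This construct is inter-translatable with no Nominal2 type.*

*Proof.* Part (i) is immediate. In (ii) the spectrum is $\{(n;d)\mid d\le n\}$. Some period must have $d>0$, and every period satisfies $d\le v$. So some period is linking.

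In (iii) the spectrum is given by $d_1\le n$ and $d_2\le2n$. Every base and every period satisfies the same inequalities. Some linear set contains infinitely many of the maximal points $(n;n,2n)$. Each period used to reach these points satisfies both inequalities with equality. So there is a period $(v;v,2v)$ with $v>0$, which Definition 6.1 forbids. ∎

One direction of the suggested correspondence with Cαml thus holds for flat constructs, in the sense of Definition 3.1.

Part (iii) shows that (R2) also costs expressive power. Suppose a non-recursive deep binder could have one binding function per target. Then any linking period $(v;d)$ could be realised by an entry with $\max_j d_j$ atoms, of which the $j$-th function returns the first $d_j$. Every semilinear flat spectrum would become expressible.

## 7. Eliminating General Binders

Beyond flat constructs there is no effective criterion. We use the halting problem for deterministic two-counter machines started with empty counters [12]. Write a configuration of such a machine $Z$ as $q\,\mathsf a^i\mathsf b^j$. If $Z$ halts, let $\omega_Z$ be the concatenation of the configurations in its run.

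We use the letters of these words as labels, together with a label $e$ for *tokens*. For a word $\omega=\omega^1\cdots\omega^n$ put

$$\langle\omega\rangle=\omega^1_0\,\omega^2_1\cdots\omega^n_{n-1}.$$

This is the profile of $n$ nested single binders annotated with the letters of $\omega$. If $\langle\omega\rangle\le\langle\omega'\rangle$, the two monomials have the same degree and hence the same sum of subscripts. It follows that $\omega=\omega'$.

**Lemma 7.1.** *From $Z$ one can compute a pure type $\mathit{Run}_Z$ that is both single-binder and in Cαml, with the following property. Its spectrum contains $\langle\omega\rangle e_0^{\,m}$ for all $\omega$ and $m$, except that, if $Z$ halts, it omits*

$$\mu_Z=\langle\omega_Z\rangle\, e_0^{\,|\omega_Z|}.$$

*Proof.* We first build a nondeterministic finite automaton that reads $\omega$ and emits tokens. It chooses one of four behaviours.

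1. It emits at most one token per letter, and none for at least one letter.
2. It emits one token per letter, and any positive number of extra tokens at the end.
3. It emits one token per letter, and checks that $\omega$ violates the following regular condition. The word is a sequence of configurations that starts with the initial one and ends at the first halting state. Each state follows correctly from the preceding state and zero-tests.
4. It picks a counter and two consecutive configurations, between which $Z$ prescribes a change $\Delta\in\{-1,0,1\}$ of that counter. It marks some letters in the two blocks that hold the counter. It checks that the numbers $s$ and $s'$ of unmarked letters in these blocks satisfy $\min(s,s')=0$ and $s'-s\ne\Delta$, which needs only finite memory. It emits no token for a marked letter of the first block, two for a marked letter of the second, and one for every other letter.

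The first two behaviours give exactly the totals $m\ne|\omega|$. In the fourth, the total is $|\omega|$ exactly when equally many letters are marked in both blocks. Such a run exists exactly when the counter does not change by $\Delta$. So the total $|\omega|$ is possible exactly when $\omega$ is not the halting run.

Remove useless states, and declare one type for each remaining state. A transition reading a letter becomes a term-constructor with a hole for that letter, a hole for each emitted token, and an atom. The atom is bound in one further argument, whose type is the next state. Transitions that read nothing are treated alike, without the letter and the atom. Accepting states get a nullary term-constructor.

By the observation before the lemma, $\langle\omega\rangle e_0^{\,m}$ is in the spectrum exactly when some accepting run on $\omega$ emits $m$ tokens. ∎

**Theorem 7.2.** *It is undecidable whether a given list-mode Nominal2 type is inter-translatable with a Cαml type. It is also undecidable whether it is inter-translatable with a single-binder type. Both statements hold for pure types with at most two clauses per term-constructor.*

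*Proof.* Let $\mathit{Any}$ be a pure type whose generic profiles are all the monomials $\langle\omega\rangle e_0^{\,m}$. Let $\mathit{Two}$ be (1.2), over labels not used so far. Let $\mathit{All}$ be a flat type over the labels of $\mathit{Two}$, with spectrum $\mathbb N^2\times\mathbb N^2$. Both $\mathit{Any}$ and $\mathit{All}$ can be written with lists and iterated single binders. Put

$$T_Z=\mathit{Run}_Z\times\mathit{All}\ +\ \mathit{Any}\times\mathit{Two}.$$

If $Z$ does not halt, the spectrum of the first summand contains that of the second. Then $T_Z$ is inter-translatable with the first summand, which is single-binder and in Cαml.

If $Z$ halts, then for monomials $\nu$ over the labels of $\mathit{Two}$ we have

$$\mu_Z\,\nu\in\mathrm{Sp}(T_Z)\iff\nu\in\mathrm{Sp}(\mathit{Two}). \tag{7.1}$$

By Lemma 5.2 it suffices to show that $T_Z$ has width greater than $1$. Suppose a scope grammar of width $1$ has its spectrum. We turn it into one for $\mathit{Two}$, contradicting Theorem 5.4.

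Call the letters and $e$ the *old* labels. Let $\Lambda$ be the finite set of monomials obtained from $\mu_Z$ by deleting factors and lowering subscripts. The new nonterminals are the pairs $[M,\lambda]$, with $M$ a nonterminal or label and $\lambda\in\Lambda$. A rule $N\to(M_1,k_1)\dots(M_r,k_r)$ yields the rules

$$[N,\lambda]\to([M_1,\lambda_1],k_1)\dots([M_r,\lambda_r],k_r)\qquad\text{whenever }\lambda\le\prod_i\lambda_i^{+k_i}.$$

Here $\lambda^{+k}$ is $\lambda$ with all subscripts raised by $k$. For an old label $u$, the pair $[u,u_0]$ has a rule with empty right-hand side. For any other label $u$ we add $[u,1]\to(u,0)$, where $1$ is the empty monomial.

By induction, the profiles derived from $[N,\lambda]$ are obtained as follows: take the profiles derived from $N$ whose old part is at least $\lambda$, and delete the old part. To see that all of these are derived, distribute the factors of $\lambda$ among the children and lower their subscripts by the offsets, stopping at zero.

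Start the new grammar from $[N_0,\mu_Z]$, where $N_0$ is the old initial nonterminal. It has width at most $1$, and by (7.1) its spectrum is $\mathrm{Sp}(\mathit{Two})$. ∎

**Theorem 7.3.** *There is no computable function $f$ with the following property. Whenever a list-mode Nominal2 specification of size $n$ is inter-translatable with a single-binder specification, it is inter-translatable with one that declares at most $f(n)$ types.*

*Proof.* Let $W$ be a hole labelled $z$ under any number of single binders. Let $\mathit{Let}$ be the product of a type with generic profiles $\langle\omega\rangle$ and a parallel $\mathtt{let}$ with body $z$. Each assignment of the latter holds two atoms and one token. The generic profiles of $\mathit{Let}$ are then $\langle\omega\rangle e_0^{\,m}z_{2m}$. Put

$$T'_Z=\mathit{Run}_Z\times W+\mathit{Let}.$$

Suppose $Z$ halts, and let $l=|\omega_Z|$. The spectrum of $T'_Z$ consists of that of $\mathit{Run}_Z\times W$ and the monomials below $\mu_Zz_{2l}$. One fixed profile can be written with single binders. So $T'_Z$ is inter-translatable with a single-binder type.

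Take any such type. The monomial $\mu_Zz_{2l}$ is maximal in its spectrum, so it is the profile of a generic skeleton. On the path to $z$ there are $2l$ nodes that each bind one atom in $z$. Every other hole has $|S_h|<l$. Hence $z$ is the only hole below the last $l$ of these nodes.

If two of these $l$ nodes had the same type, we could repeat the part between them. This would give a profile $\mu_Zz_d$ with $d>2l$, which is impossible. So the specification declares at least $l$ types.

Since $T'_Z$ is computable from $Z$, a function $f$ as in the statement would bound the length of halting runs. This would decide the halting problem. ∎

## 8. Related Work

The closest work is that of Urban and Kaliszyk [17], whose questions we address. They do not define inter-translatability, so Definition 3.1 is our reading of it, with Lemma 3.2 as its justification. Pottier [14] and Cheney [4] observed that the obvious single-binder encoding of $\mathtt{let}$ contains junk. Corollary 6.4(ii) extends this to all parametric encodings.

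Ott [15, 16] allows several binding functions on one binder, and functions that return bound atoms. Unbound [18] represents telescopes with a dedicated combinator. To our knowledge, earlier comparisons of these languages proceed by examples and encodings, and do not prove that a construct has no encoding.

Blanchette, Gheri, Popescu and Traytel [3] replace a fixed specification format by a class of functors. Suppose there is one kind of binding variable, and the functor is given by shapes with finitely many positions. Each layer of a term then binds one set of atoms in some of its positions, which is a rule of width $1$. We allowed arbitrary sets of rules so that Theorems 5.4 and 5.6 cover this situation. We make no claim about the other instances of their framework. Libraries that index types by the number of variables in scope, such as Rebound [5], use infinitely many types and are not subject to our bounds.

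Several of our techniques are adapted from elsewhere. Comparing languages through structure-preserving translations follows Felleisen [6]. The argument in Lemma 3.2 is familiar from the theory of containers [1]. The replacement arguments descend from the pumping lemma [2]. Theorem 6.2 is modelled on the description of bounded context-free languages by restricted periods, due to Ginsburg and Spanier [7].

In Section 7, checking a computation by the length of a unary output goes back to Ibarra [10]. The sum in Theorem 7.2 is Greibach's device [8]. Non-recursive trade-offs were found by Meyer and Fischer [11], and Hartmanis [9] derived them from invalid computations.

## 9. Conclusion

We have shown that Nominal2 and Cαml are incomparable under junk-free translations with opaque subterms. The results also indicate which extensions of Nominal Isabelle would help. Lifting (R2) would give all semilinear flat spectra, and lifting (R3) would give the scoping of telescopes. No choice of binding functions or modes gives annotated mutual fixpoints, which need a second channel. No fixed number of channels, and no fixed width, suffices for all constructs.

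Our lower bounds do not apply to encodings that use freshness side-conditions or indexed types, or that inspect subterms. The translations we construct in Sections 6 and 7 are those of Definition 3.1 and need not be isomorphisms. We do not know whether Theorem 6.2 has a counterpart for parametric isomorphisms, or whether $w$-uniformity of a given semilinear spectrum is decidable for $w\ge1$.

## References

[1] M. Abbott, T. Altenkirch and N. Ghani. Containers: Constructing Strictly Positive Types. *Theoretical Computer Science* 342(1), 2005.

[2] Y. Bar-Hillel, M. Perles and E. Shamir. On Formal Properties of Simple Phrase Structure Grammars. *Zeitschrift für Phonetik, Sprachwissenschaft und Kommunikationsforschung* 14, 1961.

[3] J. C. Blanchette, L. Gheri, A. Popescu and D. Traytel. Bindings as Bounded Natural Functors. *Proc. ACM Program. Lang.* 3(POPL), Article 22, 2019.

[4] J. Cheney. Toward a General Theory of Names: Binding and Scope. In *Proc. of MERLIN*, 2005.

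[5] N. De Santo and S. Weirich. Rebound: Efficient, Expressive, and Well-Scoped Binding. arXiv:2509.13261, 2025.

[6] M. Felleisen. On the Expressive Power of Programming Languages. *Science of Computer Programming* 17, 1991.

[7] S. Ginsburg and E. H. Spanier. Semigroups, Presburger Formulas, and Languages. *Pacific Journal of Mathematics* 16(2), 1966.

[8] S. Greibach. A Note on Undecidable Properties of Formal Languages. *Mathematical Systems Theory* 2, 1968.

[9] J. Hartmanis. On the Succinctness of Different Representations of Languages. *SIAM Journal on Computing* 9(1), 1980.

[10] O. H. Ibarra. The Unsolvability of the Equivalence Problem for ε-Free NGSM's with Unary Input (Output) Alphabet and Applications. *SIAM Journal on Computing* 7(4), 1978.

[11] A. R. Meyer and M. J. Fischer. Economy of Description by Automata, Grammars, and Formal Systems. In *Proc. of the 12th Symposium on Switching and Automata Theory*, 1971.

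[12] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] R. J. Parikh. On Context-Free Languages. *Journal of the ACM* 13(4), 1966.

[14] F. Pottier. An Overview of Cαml. *Electronic Notes in Theoretical Computer Science* 148(2), 2006.

[15] S. Sarkar, P. Sewell and F. Zappa Nardelli. Specifying Real-World Binding Structures. *Workshop on Mechanizing Metatheory*, 2007.

[16] P. Sewell, F. Zappa Nardelli, S. Owens, G. Peskine, T. Ridge, S. Sarkar and R. Strniša. Ott: Effective Tool Support for the Working Semanticist. *Journal of Functional Programming* 20(1), 2010.

[17] C. Urban and C. Kaliszyk. General Bindings and Alpha-Equivalence in Nominal Isabelle. *Logical Methods in Computer Science* 8(2:14), 2012.

[18] S. Weirich, B. A. Yorgey and T. Sheard. Binders Unbound. In *Proc. of ICFP*, 2011.
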